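# A Short Proof of the PAC-Bayes Bounds for Sample-Dependent Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the general PAC-Bayes theorem of Awasthi, Kale, Karp and Mohri for arbitrary sample-dependent priors, in its original setting of i.i.d. samples and losses in $[0,1]$. Both of its inequalities are recovered, with their constants and for all sample sizes. The one based on $\mathsf D_\infty$ covering numbers follows, in a sharper form, from a single exponential moment computed with random signs. The one based on $\ell_1$ covering numbers follows from a uniform bound that does not involve the priors. The same reduction to random signs also handles priors that are $(\epsilon,\gamma)$-differentially private with $\gamma\le\epsilon/(m2^m)$, where $m$ is the sample size.

## 1 Introduction

A PAC-Bayes bound controls the generalization gap of a distribution $Q$ over hypotheses through its relative entropy to a prior [McAllester, 1999]. Classically, the prior is fixed before the sample is drawn. Awasthi et al. [2020, Theorem 1] removed this restriction for bounded losses. Their prior $P_S$ may be any function of the $m$-point sample $S$. The price is a covering number, under $\mathsf D_\infty$ or $\ell_1$, of the priors generated by the subsamples of a set of $m+n$ points.

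Their proof, which is the only one we know of, has four stages:

1. Relative entropy balls around $P_S$ are viewed as sample-dependent hypothesis sets.
2. A general transductive bound for such sets is invoked, in the framework of Foster et al. [2019].
3. The resulting Rademacher complexity is estimated twice, by Fenchel duality for $\mathsf D_\infty$, and by Pinsker's inequality and a maximal inequality for $\ell_1$.
4. A union bound over a geometric sequence of radii makes the result uniform in $Q$.

Our proof needs none of these stages. For $\mathsf D_\infty$, we use the cover directly: it dominates every relevant prior by one measure, which does not change when training points are swapped with ghost points. Under that measure the swaps are just independent signs. The argument uses no concentration theorem and has no parameter to tune. For $\ell_1$, we observe that the right-hand side is already large enough to bound the gap of every individual hypothesis.

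**Related work.** The individual devices are known. Priors that are invariant under swaps with a ghost sample go back to Audibert [2004] and Catoni [2007]. They underlie the conditional bounds of Steinke and Zakynthinou [2020], Hellström and Durisi [2020], and Grünwald et al. [2021], which are the closest antecedents of our $\mathsf D_\infty$ argument. For $n=m$, that argument can be read as applying their method to the uniform mixture of a cover, and the logarithm of the dominating mass plays the role of Hellström and Durisi's conditional maximal leakage. Rivasplata et al. [2020] pointed out that a sample-dependent prior requires only an exponential moment bound. Our random pairing of samples of unequal size follows the averaging idea of Hoeffding [1963], and linearizing a square with a Gaussian variable is standard. Comparisons between independent signs and splits of fixed size appear in El-Yaniv and Pechyony [2009] and Tolstikhin et al. [2015].

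Private priors were studied by Dziugaite and Roy [2018], using results of Dwork et al. [2015]. Our treatment of them uses the idea of Maurer [2024] of applying bounded differences to the sum of the log-density and the gap. We add a smoothing step that accommodates $\gamma>0$. No result of the papers just discussed is assumed in our proofs.

Section 2 fixes notation, Section 3 treats arbitrary priors, and Section 4 treats stable ones. The proofs are in Appendices A and B. The proof of the main theorem is entirely contained in Appendix A.

## 2 Preliminaries

Let $\mathcal H$ be a hypothesis set, $\Delta(\mathcal H)$ the set of distributions over it, and $L\colon\mathcal H\times\mathcal Z\to[0,1]$ a loss. The sample $S=(z_1,\dots,z_m)$ is drawn from $\mathcal D^m$, and $S\mapsto P_S\in\Delta(\mathcal H)$ is a Markov kernel. As usual, the loss and the suprema over $\mathcal H$ below are assumed measurable. The generalization gap is

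$$
g_S(h)=\mathbb E_{z\sim\mathcal D}[L(h,z)]-\frac1m\sum_{i=1}^mL(h,z_i),\qquad g_S(Q)=\mathbb E_{h\sim Q}[g_S(h)].
$$

For a positive integer $n$, set

$$
k=\min\{m,n\},\qquad v=\frac1m+\frac1n,\qquad K=v^3mn .
$$

Since $v^2mn=(m+n)^2/(mn)\ge4$, we have $K\ge4v\ge4/k$.

**Covering numbers.** Relative entropy is denoted by $\mathrm{KL}$. The inequality $\mathsf D_\infty(P\|P')\le\alpha$ means that $P\le e^\alpha P'$ as measures. Let $\rho$ be $\mathsf D_\infty$ or the $\ell_1$ distance. An $\alpha$-cover for $U\in\mathcal Z^{m+n}$ is a set $C\subseteq\Delta(\mathcal H)$ such that each $m$-point subsample $S$ of $U$ has $\rho(P_S,P)\le\alpha$ for some $P\in C$. The number $\mathcal N(\alpha,m,n,\rho)$ is the maximum over $U$ of the least size of such a cover.

**Rademacher complexity.** Let $\sigma_1,\dots,\sigma_{m+n}$ be independent, each equal to $-\frac{m+n}{m}$ with probability $\frac m{m+n}$ and to $\frac{m+n}n$ otherwise. Following Awasthi et al., with $U=(z_1,\dots,z_{m+n})\sim\mathcal D^{m+n}$ independent of $\sigma$, define

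$$
\widetilde{\mathfrak R}_{m,n}(\mathcal H)=\frac1{m+n}\,\mathbb E_{U,\sigma}\left[\sup_{h\in\mathcal H}\Big|\sum_{i=1}^{m+n}\sigma_iL(h,z_i)\Big|\right].
$$

**Standard facts.** We use three textbook facts. The first is the change of measure inequality: for bounded $f$,

$$
\mathbb E_Q[f]\le \mathrm{KL}(Q\|P)+\log\mathbb E_P[e^f]. \tag{1}
$$

The second is that a standard Gaussian variable $G$ satisfies

$$
\mathbb E[e^{xG}]=e^{x^2/2},\qquad \mathbb E[e^{G^2/4}]=\sqrt2. \tag{2}
$$

The third is the bounded differences inequality [McDiarmid, 1989]. If $F$ is a function of $m$ independent variables and changing one of them changes $F$ by at most $b$, then

$$
\mathbb E[e^F]\le e^{\mathbb E[F]+mb^2/8},\qquad \mathbb P\Big[F>\mathbb E[F]+b\sqrt{\tfrac m2\log\tfrac1\delta}\Big]\le\delta. \tag{3}
$$

## 3 General sample-dependent priors

The following is Theorem 1 of Awasthi et al. [2020], in the explicit form of their Appendix A.1. We obtain its two inequalities on a common event.

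**Theorem 1.** *Let $(P_S)_{S\in\mathcal Z^m}$ be any family of priors, let $n\ge1$, and let $\delta\in(0,1)$. Write $D=\max\{\mathrm{KL}(Q\|P_S),2\}$ and*

$$
\Gamma=3\sqrt{v\log\frac{4D}\delta}+2\sqrt{K\log\frac{8eD}\delta}.
$$

*With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every $Q\in\Delta(\mathcal H)$ satisfies*

$$
g_S(Q)\le\inf_{\alpha\ge0}\sqrt{2K\big(2D+\alpha+\log\mathcal N(\alpha,m,n,\mathsf D_\infty)\big)}+\Gamma \tag{4}
$$

*and*

$$
g_S(Q)\le\inf_{\alpha\ge0}\Big\{2(2\sqrt D+\alpha)\,\widetilde{\mathfrak R}_{m,n}(\mathcal H)+\sqrt{2K\log\mathcal N(\alpha,m,n,\ell_1)}\Big\}+\Gamma. \tag{5}
$$

Each inequality is a weakening of a simpler statement, valid in the same setting.

**Proposition 1.** *Let $A=\inf_{\alpha\ge0}\{\alpha+\log\mathcal N(\alpha,m,n,\mathsf D_\infty)\}$. With probability at least $1-\delta$, every $Q\in\Delta(\mathcal H)$ satisfies*

$$
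|g_S(Q)|\le2\sqrt{\frac{\mathrm{KL}(Q\|P_S)+A+\log(\sqrt2/\delta)}{\min\{m,n\}}}.
$$

**Proposition 2.** *With probability at least $1-\delta$,*

$$
\sup_{h\in\mathcal H}|g_S(h)|\le\widetilde{\mathfrak R}_{m,n}(\mathcal H)+\sqrt v+\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

Proposition 1 is two-sided and has no $\log D$ terms. It also lowers the coefficient of the relative entropy under the square root from $4K$ to $4/k$. This is a factor of $8$ when $n=m$, and of at least $\max\{m,n\}/\min\{m,n\}$ in general. Proposition 2 shows that the covering number in (5) can simply be deleted.

To prove Proposition 1, we reduce it to a statement about random signs. Draw, independently of each other and of $S$, a ghost sample $T=(z'_1,\dots,z'_n)\sim\mathcal D^n$ and a uniformly random sequence $I=(i_1,\dots,i_k)$ of distinct indices in $\{1,\dots,m\}$. For $\tau\in\{-1,1\}^k$, let $S^\tau$ be $S$ with $z_{i_j}$ replaced by $z'_j$ whenever $\tau_j=-1$. Define

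$$
X_\tau(h)=\frac1k\sum_{j=1}^k\tau_j\,a_j(h),\qquad a_j(h)=L(h,z'_j)-L(h,z_{i_j})\in[-1,1].
$$

Expectations over $\tau$ are with respect to the uniform distribution.

**Lemma 1.** *Let $c,M>0$, and suppose that for every value of $(S,T,I)$,*

$$
\mathbb E_\tau\,\mathbb E_{h\sim P_{S^\tau}}\big[e^{cX_\tau(h)^2}\big]\le M.
$$

*Then, with probability at least $1-\delta$ over $S$, every $Q\in\Delta(\mathcal H)$ satisfies*

$$
c\,g_S(Q)^2\le\mathrm{KL}(Q\|P_S)+\log(M/\delta).
$$

## 4 Stable sample-dependent priors

Awasthi et al. derive further bounds for priors that are insensitive to single sample points, using a separate theory of stable families of posteriors. Lemma 1 gives access to these bounds directly.

**Theorem 2.** *Let $\epsilon\ge0$ and $0\le\gamma\le\epsilon/(m2^m)$. Suppose that $P_S(E)\le e^\epsilon P_{S'}(E)+\gamma$ for all measurable $E\subseteq\mathcal H$ and all $S,S'$ differing in one point. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$, every $Q\in\Delta(\mathcal H)$ satisfies*

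$$
|g_S(Q)|\le\sqrt{\frac{8\big(\mathrm{KL}(Q\|P_S)+\log(3/\delta)\big)}m+2\epsilon^2}.
$$

The right-hand side is at most

$$
\sqrt{\frac{8D}m+2\epsilon^2}+\frac1m\sqrt{8m\log\frac{4D}\delta}.
$$

In each of the explicit gap bounds of Theorems 4, 5 and 6 of Awasthi et al. (their Appendix B), the first term is at least the first summand here, the last term is at least the second, and the other terms are nonnegative. Their Theorems 4 and 5 therefore follow from the case $\gamma=0$. Bounds of this kind for $\gamma=0$ are also available through the methods of Rivasplata et al. [2020] and Maurer [2024].

Their Theorem 6 assumes $\gamma\le e^{-16m}\epsilon/(4c_0^2m^2)$, where $c_0$ is an unspecified constant in an upper bound that they cite. That range lies within ours provided the constant is taken to be at least $10^{-3}$. We neither use nor reprove their Theorem 3, on general stable families of posteriors.

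## 5 Conclusion

For bounded losses, the $\mathsf D_\infty$ covering bound for sample-dependent priors comes down to one exponential moment over a cube of swaps. So do the bounds for private priors in the range of Theorem 2. The $\ell_1$ covering bound is a consequence of ordinary uniform convergence.

## A Proofs of results in Section 3

### A.1 Proof of Theorem 1

Apply Propositions 1 and 2, each with $\delta/2$ in place of $\delta$. Since $4/k\le K$, the first gives

$$
g_S(Q)\le\sqrt{K(D+A)}+\sqrt{K\log(2\sqrt2/\delta)}\le\sqrt{2K(2D+A)}+\Gamma,
$$

which is (4). Since $1/m\le v$ and $\log(4D/\delta)\ge\max\{1,\log(2/\delta)\}$, the second gives

$$
g_S(Q)\le\widetilde{\mathfrak R}_{m,n}(\mathcal H)+2\sqrt{v\log(4D/\delta)}\le\widetilde{\mathfrak R}_{m,n}(\mathcal H)+\Gamma .
$$

This implies (5), because $2(2\sqrt D+\alpha)\ge1$. ∎

### A.2 Proof of Lemma 1

Let $\mathbf 1=(1,\dots,1)$. Each $i_j$ is uniform on $\{1,\dots,m\}$, so $\mathbb E_{T,I}[X_{\mathbf 1}(h)]=g_S(h)$ for all $S$ and $h$.

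For fixed $I$ and $\tau$, exchange $z_{i_j}$ with $z'_j$ for every $j$ with $\tau_j=-1$. This preserves the law of $(S,T)$ and turns $(S,X_{\mathbf 1})$ into $(S^\tau,X_\tau)$. Hence

$$
\begin{aligned}
\mathbb E_S\,\mathbb E_{h\sim P_S}\big[e^{c\,g_S(h)^2}\big]
&\le\mathbb E_{S,T,I}\,\mathbb E_{h\sim P_S}\big[e^{cX_{\mathbf 1}(h)^2}\big]&&\text{(Jensen's inequality)}\\
&=\mathbb E_{S,T,I}\,\mathbb E_\tau\,\mathbb E_{h\sim P_{S^\tau}}\big[e^{cX_\tau(h)^2}\big]&&\text{(exchange of points)}\\
&\le M.&&\text{(hypothesis)}
\end{aligned}
$$

By Markov's inequality, $\mathbb E_{h\sim P_S}[e^{c\,g_S(h)^2}]\le M/\delta$ with probability at least $1-\delta$. On that event, Jensen's inequality and (1) give, for every $Q$,

$$
c\,g_S(Q)^2\le\mathbb E_{h\sim Q}\big[c\,g_S(h)^2\big]\le\mathrm{KL}(Q\|P_S)+\log(M/\delta).\qquad∎
$$

### A.3 Proof of Proposition 1

Fix $(S,T,I)$ and $\alpha\ge0$. For each $h$, the identities (2) and the inequality $\cosh x\le e^{x^2/2}$ give

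$$
\mathbb E_\tau\big[e^{kX_\tau(h)^2/4}\big]
=\mathbb E_G\prod_{j=1}^k\cosh\Big(\frac{G\,a_j(h)}{\sqrt{2k}}\Big)
\le\mathbb E_G\big[e^{G^2/4}\big]=\sqrt2. \tag{6}
$$

List the $m+n$ points of $S$ and $T$ as a sequence $U$, inserting $z'_j$ directly after $z_{i_j}$ for $j\le k$. Every $S^\tau$ is then a subsample of $U$, even if subsamples are required to preserve order. Let $C$ be a smallest $\alpha$-cover for $U$ under $\mathsf D_\infty$. Then $P_{S^\tau}\le e^\alpha\sum_{P\in C}P$ for all $\tau$, and so

$$
\begin{aligned}
\mathbb E_\tau\,\mathbb E_{h\sim P_{S^\tau}}\big[e^{kX_\tau(h)^2/4}\big]
&\le e^\alpha\sum_{P\in C}\mathbb E_{h\sim P}\,\mathbb E_\tau\big[e^{kX_\tau(h)^2/4}\big]&&\text{($C$ does not depend on $\tau$)}\\
&\le\sqrt2\,e^\alpha\,\mathcal N(\alpha,m,n,\mathsf D_\infty).&&\text{(by (6))}
\end{aligned}
$$

Take the infimum over $\alpha$ and apply Lemma 1 with $c=k/4$ and $M=\sqrt2\,e^A$. ∎

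### A.4 Proof of Proposition 2

For integers $0\le b\le m+n$, define

$$
y(b)=\mathbb E_{U\sim\mathcal D^{m+n}}\left[\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i>b}L(h,z_i)-\frac1m\sum_{i\le b}L(h,z_i)\Big|\right].
$$

Moving one point from one sum to the other shows that $|y(b+1)-y(b)|\le v$.

Let $B$ be the number of negative entries of $\sigma$. It is binomial, with mean $m$ and variance $mn/(m+n)=1/v$. Since the points of $U$ are i.i.d., we have $\widetilde{\mathfrak R}_{m,n}(\mathcal H)=\mathbb E[y(B)]$. Therefore

$$
\begin{aligned}
\mathbb E_S\Big[\sup_h|g_S(h)|\Big]&\le y(m)&&\text{(Jensen's inequality in the last $n$ points)}\\
&\le\mathbb E[y(B)]+v\,\mathbb E|B-m|&&\text{($y$ is $v$-Lipschitz)}\\
&\le\widetilde{\mathfrak R}_{m,n}(\mathcal H)+\sqrt v.&&\text{(Cauchy–Schwarz)}
\end{aligned}
$$

Changing one point of $S$ changes $\sup_h|g_S(h)|$ by at most $1/m$, so the tail bound in (3) completes the proof. ∎

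**Remark.** For $n=m$, Awasthi et al. also state their theorem with $\widetilde{\mathfrak R}_{m,m}$ replaced by $4\mathfrak R_{2m}$. Here $\mathfrak R_m=\frac1m\mathbb E\sup_h\sum_{i\le m}\tau_iL(h,z_i)$ is the usual Rademacher complexity. For that version, replace Proposition 2 by the textbook bound [Mohri et al., 2018, Theorem 3.3]: with probability at least $1-\delta$,

$$
\sup_hg_S(h)\le2\mathfrak R_m+\sqrt{\log(1/\delta)/(2m)}.
$$

Jensen's inequality over the last $m$ of $2m$ signs gives $m\mathfrak R_m\le2m\mathfrak R_{2m}$. Thus $2\mathfrak R_m\le4\mathfrak R_{2m}$, and Section A.1 applies unchanged.

## B Proofs of results in Section 4

### B.1 Proof of Theorem 2

Take $n=m$, so that $k=m$, and fix $(S,T,I)$. Let $p_\tau$ be a density of $P_{S^\tau}$ with respect to $\mu=\sum_\tau P_{S^\tau}$. Write $\tau\sim\tau'$ when the two vectors differ in one coordinate. Assume first that $\epsilon>0$, and define

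$$
r=\sum_{\tau\sim\tau'}\big(p_\tau-e^\epsilon p_{\tau'}\big)_+,\qquad q_\tau=p_\tau+\frac r\epsilon,
$$

where the sum runs over the $m2^m$ ordered pairs. By hypothesis, each summand has integral at most $\gamma$, so $\int q_\tau\,d\mu\le2$. Moreover, for $\tau\sim\tau'$,

$$
q_\tau\le e^\epsilon p_{\tau'}+(1+\epsilon)\frac r\epsilon\le e^\epsilon q_{\tau'} .
$$

Fix $h$ and $\lambda\in\mathbb R$. By the last display, the numbers $q_\tau(h)$ are either all zero or all positive. In the second case, flipping one sign changes $\log q_\tau(h)+\lambda X_\tau(h)$ by at most $\epsilon+2|\lambda|/m$. Since $\mathbb E_\tau[X_\tau(h)]=0$, we get

$$
\begin{aligned}
\mathbb E_\tau\big[q_\tau(h)e^{\lambda X_\tau(h)}\big]
&\le\exp\Big(\mathbb E_\tau[\log q_\tau(h)]+\tfrac m8\big(\epsilon+\tfrac{2|\lambda|}m\big)^2\Big)&&\text{(by (3))}\\
&\le\mathbb E_\tau[q_\tau(h)]\;e^{m\epsilon^2/4+\lambda^2/m}.&&\text{(Jensen; $(x+y)^2\le2x^2+2y^2$)}
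\end{aligned}
$$

The resulting inequality is trivial in the first case.

Now set $\lambda=G\sqrt m/2$, average over $G$ using (2), and integrate over $h$ against $\mu$. Since $p_\tau\le q_\tau$, this gives

$$
\mathbb E_\tau\,\mathbb E_{h\sim P_{S^\tau}}\big[e^{mX_\tau(h)^2/8}\big]\le2\sqrt2\,e^{m\epsilon^2/4}. \tag{7}
$$

If $\epsilon=0$, then $\gamma=0$ and the hypothesis holds for every positive $\epsilon$, so (7) follows by taking the limit. Lemma 1 with $c=m/8$ and $M=3e^{m\epsilon^2/4}$ completes the proof. ∎
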